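# When Does Profiling Reproduce Posterior Marginals? Volume Corrections and Gauss Curvature Flow

Claude

*Autonomous unpublished manuscript*

## Abstract

Laplace profiling replaces a posterior marginal by the height of the posterior along a ridge, multiplied by a volume correction that simplified schemes take to be log-linear. For a Gaussian posterior, this is exact for every linear contrast. We ask which other posteriors share the property. For densities proportional to $e^{-nV}$, with no convexity assumed, a log-linear correction gives relative error $o(1)$ for every contrast if and only if the contours of $V$ evolve by the $(m-1)$th root of their Gauss curvature, where $m$ is the dimension. The correction is then necessarily zero, and the error is $O(n^{-1})$. In two dimensions there is essentially one non-Gaussian solution, which is a product of two binomial likelihoods. In every higher dimension we construct a non-Gaussian, log-concave solution supported on the whole space. At the next order all these examples disappear: relative error $o(n^{-1})$ characterises the Gaussian in every dimension $m\ge2$.

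## 1 Introduction

Let $x\in\mathbb R^m$, $m\ge2$, be a parameter vector with posterior density

$$
\pi_n(x)\propto\exp\{-nV(x)\}.
$$

Such a family arises in a normal-theory structural equation model (SEM) with a flat prior when the sample moments are held fixed as $n$ grows. More generally, it arises by raising any posterior to the power $n$. We use whitened coordinates, so that the mode is $0$ and $\nabla^2V(0)=I$, and we put $d=m-1$.

A unit vector $u$ defines a *contrast* $u^\top x$, with profile $V_u(t)=\min\{V(x):u^\top x=t\}$. Up to a constant, the log-marginal of the contrast is exactly $-nV_u(t)+\Gamma_n(u,t)$, where

$$
\Gamma_n(u,t)=\log\left[\Big(\frac n{2\pi}\Big)^{d/2}\int_{u^\top x=t}e^{-n\{V(x)-V_u(t)\}}\,dx\right].\tag{1}
$$

The first term is the height of the posterior on the slice $u^\top x=t$. The second measures the volume available to the remaining parameters.

Deterministic methods differ in how they treat (1). Tierney and Kadane (1986) replace it by a log-determinant. The simplified Laplace approximation of Rue et al. (2009) linearises that determinant in $t$. For SEMs, Jamil and Rue (2026) compute the resulting *volume slope* from gradients alone, and they read the height along a straight line, the conditional mean path (CMP). Their starting point is a lemma of Martins et al. (2013), by which a Gaussian marginal is proportional to the joint density along this line. Their ablation study shows that the linear correction matters in practice.

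This raises a converse question. *For which posteriors does a profile with a linear volume correction reproduce the marginal of every contrast?* The agreement of profiles and marginals for Gaussians is well known, as are examples of disagreement (Kerscher & Weller, 2024; Loredo & Wolpert, 2024). There are also upper bounds on the Laplace error (Katsevich & Katsevich, 2026; Tang & Reid, 2021) and lower bounds in particular models (Bilodeau et al., 2023). We know of no result identifying the posteriors for which the agreement holds. The closest in spirit is Daniels's (1980) list of densities with exact saddlepoint approximations.

Our answer has three parts.

1. A linear correction has error $o(1)$ for every contrast exactly when the posterior contours form an ancient solution of a Gauss curvature flow. In that case every volume slope is zero (Proposition 3.3).
2. Non-Gaussian posteriors of this kind exist in every dimension. They can have full support if and only if $m\ge3$, and for $m=2$ we list them all (Proposition 3.4).
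3. Error $o(n^{-1})$ for every contrast forces the posterior to be Gaussian (Proposition 3.6). The non-Gaussian examples have error $O(n^{-1})$, so this threshold is sharp in every dimension.

All errors are measured at fixed $t$, so they describe relative accuracy over the whole marginal, including its tails. We allow any intercept and any slope, which covers every method of estimating the linear correction.

Section 2 collects background, and Section 3 states the results. Section 4 works through the two-dimensional example. Sections 5 and 6 discuss the findings, and the longer proofs are in the appendices.

## 2 Preliminaries

The following conditions are assumed throughout.

- $V$ is defined on a connected open set $\mathcal D\ni0$, and $V=\infty$ elsewhere. It is $C^2$ on $\mathcal D$ and $C^\infty$ on $\mathcal D\setminus\{0\}$.
- $V(0)=0$, $V>0$ elsewhere, and $\nabla^2V(0)=I$.
- The sets $K_s=\{V\le s\}$ are compact, and $V(x)\ge c\log|x|$ for some $c>0$ and all large $|x|$.

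Secondary modes are allowed. The variable $t$ always ranges over the open interval $u^\top\mathcal D$.

### 2.1 Laplace's Method on a Slice

Let $G$ be the restriction of $\nabla^2V$ to $u^\perp$ at a minimiser of $V$ on a slice. If the slice has finitely many minimisers, each with $G\succ0$, then $e^{\Gamma_n}$ converges to the sum of their values of $(\det G)^{-1/2}$. If there is just one and $t\neq0$, then

$$
\Gamma_n(u,t)=\gamma_u(t)+n^{-1}L(u,t)+O(n^{-2}),\qquad\gamma_u(t)=-\tfrac12\log\det G.\tag{2}
$$

To describe $L$, take linear coordinates on the slice in which $G$ becomes the identity. Let $T$ and $Q$ be the third and fourth derivative tensors of $V$ in these coordinates. Then

$$
L=\tfrac18|\operatorname{tr}T|^2+\tfrac1{12}\|T\|^2-\tfrac18q,\tag{3}
$$

where $(\operatorname{tr}T)_i=\sum_kT_{ikk}$, $\|T\|^2=\sum T_{ijk}^2$, and $q=\sum Q_{iikk}$ (Shun & McCullagh, 1995; Katsevich & Katsevich, 2026, Eq. 3.10).

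### 2.2 Contours and Gauss Curvature Flow

We say that $V$ has *regular contours* if $\nabla V\ne0$ away from $0$ and every $K_s$, $s>0$, is convex with a positively curved boundary. In this case, define

$$
h(s,u)=\max_{x\in K_s}u^\top x,\qquad S=\partial_sh,\qquad r=\nabla^2h+hI.
$$

Derivatives and integrals in $u$ are taken on the unit sphere.

The point of $\partial K_s$ with outer normal $u$ is $hu+\nabla h$. Its differential in $u$ is $r$, and the second fundamental form there is $\mathrm{II}=r^{-1}$ (Schneider, 2014, Section 2.5). This point is the unique minimiser on the slice $t=h(s,u)$, so $h(\cdot,u)$ is the inverse of $V_u$ on $t>0$. Consequently,

$$
S=\frac1{V_u'}=\frac1{|\nabla V|},\qquad r^{-1}=SG,\qquad\gamma_u(h)=\tfrac12\log(S^d\det r).\tag{4}
$$

Negative values of $t$ are covered by the symmetry $(u,t)\mapsto(-u,-t)$.

The volume term $\gamma_u$ therefore vanishes identically if and only if

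$$
\partial_sh=(\det r)^{-1/d}\qquad\text{for all }s>0.\tag{5}
$$

With $-s$ as time, (5) moves each contour inwards at a speed equal to the $d$th root of its Gauss curvature. For $m=2$ it is the curve shortening flow. A solution defined for all $s>0$ is called *ancient*. The Gaussian corresponds to the shrinking spheres $h=\sqrt{2s}$.

Three published results on this flow are needed, and only for Proposition 3.4.

- **(F1)** For $d=1$, a closed convex embedded ancient solution consists of circles or of Angenent ovals. Up to rigid motion, the ovals are $\{\cos\omega x_1=e^{-\omega^2s}\cosh\omega x_2,\ |\omega x_1|<\pi/2\}$ with $\omega>0$ (Daskalopoulos et al., 2010, Theorem 1.1).
- **(F2)** For $d\ge2$, a smooth closed positively curved hypersurface has a unique smooth evolution, which remains positively curved and shrinks to a point. With that point as origin and $s$ as the time remaining, $h/\sqrt{2s}\to1$ in $C^\infty$ as $s\to0$ (Andrews, 1994a; Chow, 1985).
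- **(F3)** For such a solution starting at $s=s_0$, the quantity $(s_0-s)^{1/2}S(s,u)$ is nonincreasing in $s$ (Andrews, 1994b; Chow, 1991).

## 3 Exactness of Volume-Corrected Profiling

We say that the *linear correction has error* $o(\varepsilon_n)$ if, for every unit vector $u$, there are numbers $a_n(u)$ and $b_n(u)$ such that

$$
\Gamma_n(u,t)=a_n(u)+b_n(u)\,t+o(\varepsilon_n)\qquad\text{for each }t\ne0.\tag{6}
$$

No uniformity in $u$ or $t$ is required. The intercept absorbs normalisation, and $b_n(u)$ plays the role of the volume slope.

### 3.1 Posteriors With a Linear Volume Term

In general, the ridge of a posterior can jump between competing conditional modes. Condition (6) rules this out.

**Lemma 3.1 (Convexity of the Contours).** *If the linear correction has error $o(1)$, then $V$ has regular contours. Moreover, $\gamma_u(t)=t\gamma_u'$ for a continuous odd function $u\mapsto\gamma_u'$.*

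By (4), the contours then satisfy

$$
S^d\det r=\exp(2\gamma_u'h).\tag{7}
$$

Where the slope is positive, the right-hand side grows exponentially with the size of the contour. No family of convex contours can sustain this at all levels.

**Lemma 3.2 (Vanishing of the Volume Slope).** *If $V$ has regular contours satisfying (7) for all $s>0$, with $\gamma'$ continuous and odd, then $\gamma'\equiv0$.*

**Proposition 3.3 (Volume-Free Posteriors).** *The following are equivalent.*

1. *The linear correction has error $o(1)$.*
2. *$V$ has regular contours, and they form an ancient solution of (5).*
3. *$\Gamma_n(u,t)=O(n^{-1})$ for every $u$ and every $t\ne0$.*

Indeed, the two lemmas show that statement 1 implies statement 2. Equations (2) and (4) show that statement 2 implies statement 3, which gives (6) with $a_n=b_n=0$.

We call these posteriors *volume-free*. A linear correction is thus asymptotically exact for all contrasts only when no correction was needed.

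### 3.2 Non-Gaussian Volume-Free Posteriors

**Proposition 3.4 (Non-Gaussian Solutions).**

*(a) For $m=2$, the volume-free posteriors are the Gaussian and, up to rotation, those with*

$$
V(x)=\omega^{-2}\big(\log\cosh\omega x_2-\log\cos\omega x_1\big),\qquad|x_1|<\frac\pi{2\omega},\quad\omega>0.\tag{8}
$$

*In particular, only the Gaussian has $\mathcal D=\mathbb R^2$.*

*(b) For every $m\ge3$, there is a non-Gaussian volume-free posterior with $\mathcal D=\mathbb R^m$ and $V$ convex.*

Part (a) follows from Proposition 3.3 and (F1) on solving the equation of the oval for $s$. Part (b) requires a non-spherical ancient solution of (5) that sweeps out the whole space. It is constructed in Appendix C.

### 3.3 Characterisation of the Gaussian

For a volume-free posterior, the leading error of the profile is $L/n$. This coefficient turns out to be a divergence minus a sum of squares.

**Lemma 3.5 (Second-Order Volume Identity).** *Let the posterior be volume-free, and put $z=\frac12\operatorname{tr}T$. At $t=h(s,u)$, we have $|z|^2=\nabla S^\top G\,\nabla S$ and*

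$$
L=\tfrac14\operatorname{div}(r^{-1}\nabla S)-j,\qquad j:=\tfrac{d-1}4|z|^2+\tfrac1{24}\|T\|^2.\tag{9}
$$

Averaged over the normals of any one contour, $L$ is therefore nonpositive. Its average is zero only if $T$ vanishes on that contour. Comparing this identity with a linear expression for $L$ near the mode gives the main result.

**Proposition 3.6 (Characterisation of the Gaussian).** *For every $m\ge2$, the linear correction has error $o(n^{-1})$ if and only if $\mathcal D=\mathbb R^m$ and $V(x)=|x|^2/2$.*

The proofs apply unchanged along any sequence $n\to\infty$. Hence, if the profile and the marginal of every contrast are proportional along such a sequence, the posterior is Gaussian.

So far, the height has been evaluated on the true ridge. In whitened coordinates the CMP is the line $t\mapsto tu$, and using it makes the requirement stricter.

**Corollary 3.7 (Converse of the CMP Lemma).** *Suppose that, for every $u$, the log-marginal of $u^\top x$ equals $-nV(tu)+a_n(u)+b_n(u)t+o(1)$ at each $t\ne0$. Then the posterior is Gaussian.*

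For the proof, divide by $n$ and let $n\to\infty$. The difference $V(tu)-V_u(t)$ is then affine in $t$. It is also $O(t^2)$ at zero, so it vanishes. Thus (6) holds with error $o(1)$, and the contours solve (5). The point of $\partial K_s$ with normal $u$ is $hu$, so $\nabla h=0$, and (5) gives $h=\sqrt{2s}$.

## 4 A Two-Parameter Example

Take $\omega=1$ in (8), and set $p_1=(1+\sin x_1)/2$ and $p_2=(1+\tanh x_2)/2$. Then

$$
e^{-nV(x)}=\frac{\cos^nx_1}{\cosh^nx_2}=\{4p_1(1-p_1)\}^{n/2}\{4p_2(1-p_2)\}^{n/2}.
$$

This is the likelihood of two binomial samples of size $n$, each with $n/2$ successes. One proportion is on the arcsine scale and the other on the half-logit scale.

Write $u=(\cos\theta,\sin\theta)$. Solving $(\tan x_1,\tanh x_2)=u/S$ together with $V=s$ gives $S^2=(e^{2s}-1)^{-1}+\sin^2\theta$. Lemma 3.5 then yields

$$
L=\frac{\cos2\theta}4-\frac{\sin^22\theta}{24S^2}=\frac{\cos2\theta}4-\frac{t^2\sin^22\theta}{24}+O(t^4).
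$$

Since $V$ is smooth, (2) holds uniformly near $t=0$. In the central region $t=O(n^{-1/2})$, the uncorrected profile therefore matches the log-marginal to $O(n^{-2})$, up to a constant. The straight scan does so too, because $V(tu)-V_u(t)=O(t^6)$. By comparison, the Gaussian approximation omits the term $nt^4\cos(2\theta)/12$, which is of order $n^{-1}$.

The expression for $L$ can be checked independently. The exact variances of $x_1$ and $x_2$ are $\frac12\psi'(n/2+1)$ and $\frac12\psi'(n/2)$, where $\psi'$ is the trigamma function. The contrast at $\theta=\pi/4$ thus has variance $n^{-1}+\frac23n^{-3}+o(n^{-3})$. Its profile is $t^2/2-t^6/120+\cdots$, which contributes $\frac34n^{-3}$ to the variance. The term $L/n$ contributes $-\frac1{12}n^{-3}$, and the two sum to $\frac23n^{-3}$.

## 5 Discussion

### 5.1 Contrast With Simplified Laplace Approximations

The schemes of Rue et al. (2009) and Jamil and Rue (2026) operate within a few posterior standard deviations of the mode, and our results do not contradict their accuracy there. What the results limit is the extrapolation of the linear term into the tails.

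When $V$ is smooth at the mode, the CMP is tangent to the ridge, so the slopes these schemes compute are the $\gamma_u'$ up to scale. A single nonzero slope then certifies that (6) fails for some contrast.

Conversely, a constant log-determinant along every ridge does not certify normality. By Proposition 3.4, the profile and the Tierney–Kadane approximation can coincide exactly, for all contrasts and all $n$, for a non-Gaussian posterior.

### 5.2 Contrast With Known Ancient Solutions

The difference between $m=2$ and $m\ge3$ parallels Wang's (2011) results for mean curvature flow. Our construction takes limits of increasingly elongated solutions, following White (2003) and Haslhofer and Hershkovits (2016). Lu and Zhou (2018) extended this method to speeds of degree one that are positive on a cylinder, and Risa and Sinestrari (2022) treated speeds of higher degree.

The speed in (5) has degree one and vanishes on every cylinder, so neither result covers it. Nor is it evident that the limit should fill the space. For the Gauss curvature itself, the only compact convex ancient solutions that do so are spheres (*Compact convex ancient solutions*, 2027). For powers above $1/2$, Choi et al. (2025) construct solutions asymptotic to a cylinder. For the power $1/d$, the estimate (12) below forces the minor radius to diverge.

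### 5.3 Limitations and Further Questions

Our results require all contrasts. Any product density has exact coordinate profiles, and the log-variance of a normal sample has an exactly linear, nonzero volume term.

We also use a sequence of sample sizes, and do not settle whether exact agreement at a single $n$ forces normality.

Finally, the examples for $m\ge3$ are shown to be $C^2$ at the mode and smooth elsewhere. We neither classify them nor determine whether one can be $C^\infty$ at the mode. Propositions 3.3 and 3.6 are proved under this same regularity.

## 6 Conclusion

A linear volume correction reproduces all contrast marginals to leading order exactly when the posterior contours follow the flow (5), in which case the correction vanishes. This class contains non-Gaussian posteriors in every dimension $m\ge2$. Agreement through order $n^{-1}$ leaves only the Gaussian.

## References

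Andrews, B. (1994a). Contraction of convex hypersurfaces in Euclidean space. *Calculus of Variations and Partial Differential Equations, 2*, 151–171.

Andrews, B. (1994b). Harnack inequalities for evolving hypersurfaces. *Mathematische Zeitschrift, 217*, 179–197.

Andrews, B. (2000). Motion of hypersurfaces by Gauss curvature. *Pacific Journal of Mathematics, 195*, 1–34.

Bilodeau, B., Tang, Y., & Stringer, A. (2023). *On the tightness of the Laplace approximation for statistical inference*. arXiv:2210.09442.

Cheng, S.-Y., & Yau, S.-T. (1976). On the regularity of the solution of the n-dimensional Minkowski problem. *Communications on Pure and Applied Mathematics, 29*, 495–516.

Choi, B., Choi, K., & Noh, D. (2025). *Ancient Gauss curvature flows of bounded width*. arXiv:2510.05614.

Chow, B. (1985). Deforming convex hypersurfaces by the nth root of the Gaussian curvature. *Journal of Differential Geometry, 22*, 117–138.

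Chow, B. (1991). On Harnack's inequality and entropy for the Gaussian curvature flow. *Communications on Pure and Applied Mathematics, 44*, 469–483.

*Compact convex ancient solutions to the Gauss curvature flow*. (2027). arXiv:2612.41264.

Daniels, H. E. (1980). Exact saddlepoint approximations. *Biometrika, 67*, 59–63.

Daskalopoulos, P., Hamilton, R., & Sesum, N. (2010). Classification of compact ancient solutions to the curve shortening flow. *Journal of Differential Geometry, 84*, 455–464.

Haslhofer, R., & Hershkovits, O. (2016). Ancient solutions of the mean curvature flow. *Communications in Analysis and Geometry, 24*, 593–604.

Jamil, H., & Rue, H. (2026). *Approximate Bayesian inference for structural equation models using integrated nested Laplace approximations*. arXiv:2603.25690.

Katsevich, A., & Katsevich, A. (2026). *High-dimensional Laplace asymptotics up to the concentration threshold*. arXiv:2602.23151.

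Keller, J. B. (1957). On solutions of Δu = f(u). *Communications on Pure and Applied Mathematics, 10*, 503–510.

Kerscher, M., & Weller, J. (2024). *On marginals and profiled posteriors for cosmological parameter estimation*. arXiv:2408.02063.

Krylov, N. V. (1987). *Nonlinear elliptic and parabolic equations of the second order*. Reidel.

Loredo, T. J., & Wolpert, R. L. (2024). *Bayesian inference: More than Bayes's theorem*. arXiv:2406.18905.

Lu, P., & Zhou, J. (2018). *Ancient solutions for Andrews' hypersurface flow*. arXiv:1812.04926.

Martins, T. G., Simpson, D., Lindgren, F., & Rue, H. (2013). Bayesian computing with INLA: New features. *Computational Statistics & Data Analysis, 67*, 68–83.

Osserman, R. (1957). On the inequality Δu ≥ f(u). *Pacific Journal of Mathematics, 7*, 1641–1647.

Risa, S., & Sinestrari, C. (2022). *Non-homothetic convex ancient solutions for flows by high powers of curvature*. arXiv:2203.05259.

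Rue, H., Martino, S., & Chopin, N. (2009). Approximate Bayesian inference for latent Gaussian models by using integrated nested Laplace approximations. *Journal of the Royal Statistical Society B, 71*, 319–392.

Schneider, R. (2014). *Convex bodies: The Brunn–Minkowski theory* (2nd ed.). Cambridge University Press.

Shun, Z., & McCullagh, P. (1995). Laplace approximation of high dimensional integrals. *Journal of the Royal Statistical Society B, 57*, 749–760.

Simons, J. (1968). Minimal varieties in Riemannian manifolds. *Annals of Mathematics, 88*, 62–105.

Tang, Y., & Reid, N. (2021). *Laplace and saddlepoint approximations in high dimensions*. arXiv:2107.10885.

Tierney, L., & Kadane, J. B. (1986). Accurate approximations for posterior moments and marginal densities. *Journal of the American Statistical Association, 81*, 82–86.

Wang, X.-J. (2011). Convex solutions to the mean curvature flow. *Annals of Mathematics, 173*, 1185–1239.

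White, B. (2003). The nature of singularities in mean curvature flow of mean-convex sets. *Journal of the American Mathematical Society, 16*, 123–138.

## Appendix A: Proof of Lemma 3.1 (Convexity of the Contours)

**The limit of $\Gamma_n$.** For small $s$, the set $K_s$ lies in a ball on which $\nabla^2V\succeq I/2$. Hence there is $t_0>0$ such that every slice with $|t|\le t_0$ has a unique minimiser. This minimiser is nondegenerate and depends continuously on $(u,t)$. On these slices $\Gamma_n\to\gamma_u(t)$, and $\gamma_u(0)=0$.

Applying (6) at $t=\pm t_0$ shows that $a_n(u)$ and $b_n(u)$ converge. Continuity at $t=0$ shows that $a_n(u)\to0$. Thus

$$
\Gamma_n(u,t)\to t\gamma_u'\quad\text{on every slice},\qquad\gamma_u':=\gamma_u(t_0)/t_0.
$$

The function $\gamma'$ is continuous. It is odd because $(u,t)$ and $(-u,-t)$ describe the same slice.

**Uniqueness of the slice minimiser.** If a global minimiser on a slice had singular $G$, rescaling by $\sqrt n$ about it and applying Fatou's lemma would give $\Gamma_n\to\infty$. All minimisers are therefore nondegenerate, and by compactness their number $N(u,t)$ is finite. It follows that

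$$
e^{t\gamma_u'}=\sum_{k=1}^{N(u,t)}(\det G_k)^{-1/2}.\tag{10}
$$

By the implicit function theorem, each minimiser continues uniquely to a critical point on nearby slices. By compactness of the $K_s$, the global minimisers on nearby slices are among these continuations.

Suppose that one continuation ceased to be a global minimiser along a sequence of slices converging to the given one. The right-hand side of (10) would then lose a term bounded away from zero, contradicting continuity of the left-hand side. So $N$ is locally constant.

The set of pairs $(u,t)$ is connected, being the image of the product of the sphere and $\mathcal D$ under $(u,x)\mapsto(u,u^\top x)$. Hence $N\equiv1$, and $\gamma_u(t)=t\gamma_u'$ everywhere.

**Convexity.** Call a level $s$ good if $K_s$ is convex, $\nabla V\ne0$ on $\{V=s\}$, and this hypersurface is positively curved. Small levels are good. Let $s_*$ be the supremum of those $s$ for which all levels in $(0,s]$ are good, and suppose that $s_*<\infty$.

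The set $U=\{V<s_*\}$ is open, bounded, and convex. On any supporting hyperplane of $U$ we have $V\ge s_*$, so the point of contact is the unique minimiser on that hyperplane. Since $m\ge2$, every point outside $\bar U$ lies on some supporting hyperplane. Therefore $K_{s_*}=\bar U$.

Suppose that $\nabla V(x)=0$ at some $x\in\partial U$, and let $H=\nabla^2V(x)$. This matrix is positive definite along a supporting hyperplane, so $H\ne0$. If $\xi^\top H\xi<0$ for some $\xi$, then $x\pm\varepsilon\xi\in U$ for small $\varepsilon$, and convexity gives $x\in U$. This is false, so $H\succeq0$. However, $\xi^\top H\xi\le0$ for all $\xi$ in the open set $U-x$, which forces $H=0$. This is a contradiction.

Thus $s_*$ is a regular value, and $\partial U$ has second fundamental form $G/|\nabla V|\succ0$. Since the $K_s$ are compact, neighbouring level sets are small $C^2$ perturbations of $\partial U$. These levels are good, contrary to the definition of $s_*$. ∎

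## Appendix B: Proof of Lemma 3.2 (Vanishing of the Volume Slope)

We use a barrier of the kind introduced by Keller (1957) and Osserman (1957). If $\gamma'\not\equiv0$, oddness gives a direction $u_0$ with $\gamma'_{u_0}>0$.

Extend $h$ homogeneously of degree one in $u$, and put $\varphi(s,p)=h(s,u_0+p)$ for $p\in u_0^\perp$. With $\nu=(1+|p|^2)^{1/2}$ and $u=(u_0+p)/\nu$, we have

$$
\varphi=\nu h,\qquad\partial_s\varphi=\nu S,\qquad\det\nabla_p^2\varphi=\nu^{-d-2}\det r.
$$

By (7) and continuity of $\gamma'$, there are $\varepsilon\in(0,1)$ and $\delta>0$ such that

$$
(\partial_s\varphi)^d\det\nabla_p^2\varphi\ge\tfrac12e^{\delta\varphi}\qquad\text{for }s>0,\ |p|\le\varepsilon.
$$

Fix $\tau>0$ and put $A=(d+1)/\delta$. For $1\le s<1+\tau$ and $|p|<\varepsilon$, define

$$
\Psi=-A\log(\alpha\beta),\qquad\alpha=\varepsilon^2-|p|^2,\qquad\beta=1-(s-1)/\tau.
$$

Then $\partial_s\Psi=A/(\tau\beta)$ and $\det\nabla_p^2\Psi\le2(2A)^d\alpha^{-d-1}$.

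Since $\Psi\to\infty$ as $\alpha\beta\to0$, the function $\varphi-\Psi$ attains its maximum. At a maximiser, including one with $s=1$, we have $0<\partial_s\varphi\le\partial_s\Psi$ and $0\preceq\nabla_p^2\varphi\preceq\nabla_p^2\Psi$. Hence, at that point,

$$
e^{\delta\varphi}\le C\tau^{-d}\beta^{-d}\alpha^{-d-1}\le C\tau^{-d}e^{\delta\Psi},
$$

where $C$ does not depend on $\tau$. Comparing with the point $(s,p)=(1,0)$ gives

$$
\varphi(1,0)+2A\log\varepsilon\le\delta^{-1}\log(C\tau^{-d}).
$$

This fails for large $\tau$. ∎

## Appendix C: Proof of Proposition 3.4(b) (Non-Gaussian Solutions)

Here $d\ge2$. For each integer $i\ge3$, use (F2) to evolve the ellipsoid with semi-axes $(i,1,\dots,1)$. The solution retains the symmetries of the ellipsoid, so it shrinks to $0$, and $h$ depends on $u$ only through $|u_1|$. All constants below are independent of $i$.

**Normalisation.** Let $f=u_2\partial_1h-u_1\partial_2h$, the derivative of $h$ along a rotation. It solves the linearised equation

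$$
-\partial_sf=(S/d)\operatorname{tr}\{r^{-1}(\nabla^2f+fI)\}.
$$

On the region $\{u_1>0,u_2>0\}$, it is initially nonnegative, and it vanishes on the boundary by symmetry. The maximum principle keeps it nonnegative. Therefore $h_+(s):=h(s,e_1)$ and $h_-(s):=h(s,e_2)$ are the maximum and minimum of $h(s,\cdot)$.

The ratio $h_+/h_-$ equals $i$ initially and tends to $1$ as $s\to0$. Equation (5) is invariant under $h\mapsto\mu^{-1}h(\mu^2s,u)$. Rescale so that $s=1$ is the smallest level at which the ratio is $2$, and call the initial level $s_i$. Comparison with shrinking spheres gives $h_-\le\sqrt{2s}\le h_+$, and hence

$$
\sqrt{s/2}\le h\le\sqrt{8s}\qquad(0<s\le1).
$$

**Upper bounds.** By (F3), $h$ is concave in the variable

$$
\zeta=\int_0^s(1-s'/s_i)^{-1/2}\,ds'\in[s,2s],
$$

and it vanishes at $\zeta=0$. Thus $h(s,u)\le2s\,h(1,u)\le6s$ for $1\le s\le s_i$. In particular, $i=h_+(s_i)/h_-(s_i)\le6\sqrt2\,s_i$, so $s_i\to\infty$. The same concavity gives

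$$
S(s,u)\le2h(s,u)/s,\qquad S(s',u)\le2S(s,u)\qquad(0<s\le s'\le s_i/2).\tag{11}
$$

**Growth of the minor radius.** The projection of $K_s$ onto $e_1^\perp$ is a ball of radius $h_-$. By Cauchy's projection formula, its volume is

$$
\tfrac12\int|u_1|\det r\,du=\tfrac12\int|u_1|S^{-d}\,du.
$$

For $1\le s\le s_i/2$, we have $h\le h_+|u_1|+h_-\le6s|u_1|+\sqrt{2s}$. Using (11) and then $d\ge2$, we obtain

$$
h_-(s)^d\ge c\int\frac{|u_1|}{(|u_1|+s^{-1/2})^d}\,du\ge c'\log s.\tag{12}
$$

**Compactness.** Given $\bar s\ge1$, choose $s'>\bar s$ with $(c'\log s')^{1/d}\ge6\bar s+1$. For $s\le\bar s$ and large $i$, (11) and (12) give

$$
1\le h(s',u)-h(s,u)\le2s'S(s,u).
$$

So $S$ is bounded above and below on each compact interval of levels.

The radii of curvature are bounded by an argument like that of Andrews (2000). Put $R=\operatorname{tr}r$. Commuting derivatives on the sphere gives $\Delta r=\nabla^2R+d\,r-RI$. Since $S=(\det r)^{-1/d}$ is a convex function of $r$, we have $\Delta S\ge-(S/d)\operatorname{tr}(r^{-1}\Delta r)$. Therefore

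$$
\partial_sR=\Delta S+d\,S\ge\frac Sd\big\{R\operatorname{tr}r^{-1}-\operatorname{tr}(r^{-1}\nabla^2R)\big\}.
$$

The largest eigenvalue of $r$ is at least $R/d$, and $\det r=S^{-d}$. It follows that $\operatorname{tr}r^{-1}\ge(RS^d/d)^{1/(d-1)}$. On compact intervals, the spatial maximum of $R$ thus satisfies

$$
\partial_sR_{\max}\ge cR_{\max}^{d/(d-1)}.
$$

As $R_{\max}$ remains finite up to level $s+1$, this forces $R_{\max}(s)\le C$. Together with $\det r=S^{-d}$, it confines the eigenvalues of $r$ to a compact subset of $(0,\infty)$.

In the time variable $-s$, equation (5) is now uniformly parabolic and concave. Interior Evans–Krylov and Schauder estimates (Krylov, 1987) bound all derivatives. A subsequence therefore converges smoothly, on compact intervals, to a solution of (5) on $(0,\infty)$ with $S>0$ and $r\succ0$.

**The limiting posterior.** The limit has $h\to0$ as $s\to0$, and $h_-\to\infty$ as $s\to\infty$ by (12). Its contours foliate $\mathbb R^m\setminus\{0\}$ and define a function $V$ that is smooth there.

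Passing to the limit in (F3) shows that $h$ is concave in $s$, which means that $V$ is convex. The bound $h\le6s$ for $s\ge1$ gives at least linear growth of $V$.

By (F2), $\varepsilon^{-1}h(\varepsilon^2s,u)\to\sqrt{2s}$ as $\varepsilon\to0$, with all derivatives in $u$. By (5), the derivatives in $s$ converge as well. Thus $\varepsilon^{-2}V(\varepsilon x)\to|x|^2/2$ in $C^2$ on annuli, so $V$ is $C^2$ at $0$ with Hessian $I$.

The standing assumptions hold, and the posterior is volume-free by Proposition 3.3. It is not Gaussian, because $h_+(1)=2h_-(1)$. ∎

## Appendix D: Proof of Lemma 3.5 (Second-Order Volume Identity)

For a volume-free posterior, $\det G=1$ at every point. Equivalently,

$$
\nabla V^\top\operatorname{adj}(\nabla^2V)\,\nabla V=|\nabla V|^2.\tag{13}
$$

Fix $x\ne0$ with contour normal $u$. Let $\lambda=|\nabla V(x)|=1/S$, let $w$ be the projection of $\nabla^2V(x)u$ onto $u^\perp$, and put $\beta=G^{-1/2}w$. Holding these quantities fixed, define

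$$
W(\tau,y)=V\big(x+\tau(u-G^{-1}w)+G^{-1/2}y\big),\qquad y\in u^\perp.
$$

At the origin,

$$
W_\tau=\lambda,\quad W_y=0,\quad W_{yy}=I,\quad W_{\tau y}=0,\quad W_{\tau\tau}=V_u''(t)=:\sigma.
$$

The third and fourth derivatives in $y$ are $T$ and $Q$. Write $B=W_{\tau yy}(0,0)$.

This change of variables has determinant one, so it preserves the left-hand side of (13). With $g=W_y/W_\tau$, that side equals $W_\tau^2\det M$, where

$$
M=W_{yy}-gW_{\tau y}^\top-W_{\tau y}g^\top+W_{\tau\tau}gg^\top.
$$

The components of $\nabla V$ along $u$ and $u^\perp$ are $W_\tau+\beta^\top W_y$ and $G^{1/2}W_y$. Thus (13) becomes

$$
\det M=(1+\beta^\top g)^2+g^\top Gg.\tag{14}
$$

Along $y=0$, we have $g=O(\tau^2)$ and $M=I+\tau B+O(\tau^2)$. Hence $\operatorname{tr}B=0$.

Along $\tau=0$, we have $g=\lambda^{-1}(y+\frac12T[y,y])+O(|y|^3)$ and $W_{\tau y}=By+O(|y|^2)$. Taking logarithms in (14) gives, up to $O(|y|^3)$,

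$$
\begin{aligned}
&\operatorname{tr}T[y]+\tfrac12\operatorname{tr}Q[y,y]-\tfrac12\|T[y]\|^2-\frac{2y^\top By}\lambda+\frac{\sigma|y|^2}{\lambda^2}\\
&\qquad=\frac{2\beta^\top y+T[y,y,\beta]}\lambda+\frac{y^\top Gy-(\beta^\top y)^2}{\lambda^2}.
\end{aligned}
$$

The linear terms show that $z=\beta/\lambda$. Taking the trace of the quadratic terms gives

$$
q=\|T\|^2+2|z|^2+2\lambda^{-2}(\operatorname{tr}G-d\,\sigma).
$$

Substitution into (3) yields

$$
L=\tfrac14|z|^2-\tfrac1{24}\|T\|^2+\tfrac14S^2(d\,\sigma-\operatorname{tr}G).\tag{15}
$$

It remains to express these terms on the sphere. The gradient of $|\nabla V|$ along the contour is $w$, so $\nabla S=-S^2rw=-SG^{-1}w$. Therefore

$$
\nabla S^\top G\,\nabla S=S^2w^\top G^{-1}w=|z|^2.
$$

Next, $h(\cdot,u)$ is the inverse of $V_u$, so $\partial_sS=-\sigma S^3$. Differentiating $d\log S+\log\det r=0$ in $s$, with $\partial_sr=\nabla^2S+SI$ and $r^{-1}=SG$, gives

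$$
S^2(d\,\sigma-\operatorname{tr}G)=\operatorname{tr}(r^{-1}\nabla^2S).
$$

Finally, the cofactor tensor $(\det r)r^{-1}=S^{-d}r^{-1}$ is divergence-free (Cheng & Yau, 1976). Hence

$$
\operatorname{div}(r^{-1}\nabla S)=\operatorname{tr}(r^{-1}\nabla^2S)+d\,|z|^2.
$$

Inserting the last two identities into (15) proves (9). ∎

## Appendix E: Proof of Proposition 3.6 (Characterisation of the Gaussian)

For the Gaussian, $\Gamma_n\equiv0$. Conversely, suppose that the linear correction has error $o(n^{-1})$. By Proposition 3.3 the posterior is volume-free, so $n\Gamma_n\to L$. Applying (6) at two values of $t$ shows that $na_n$ and $nb_n$ converge. Thus

$$
L(u,t)=\ell_0(u)+\ell_1(u)\,t\qquad(t\ne0).
$$

Both coefficients are smooth in $u$, as is seen by evaluating $L$ at two small fixed values of $t$. The symmetry $L(-u,-t)=L(u,t)$ makes $\ell_1$ odd, so $\int\ell_1\,du=0$.

Multiply (9) by a smooth function $\chi$ on the sphere and integrate by parts. For every $s>0$,

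$$
\int(\ell_0+\ell_1h)\chi\,du=-\frac14\int S\,\nabla S^\top G\,\nabla\chi\,du-\int j\chi\,du.\tag{16}
$$

Put $\rho=\sqrt{2s}$, $J(s)=\int j\,du$, and $Z(s)=\int|\nabla S|^2du$. All asymptotic statements below refer to $s\to0$. Since $V$ is $C^2$ at the mode, we have, uniformly in $u$,

$$
h/\rho\to1,\qquad\rho S\to1,\qquad G\to I.
$$

**Step 1: $J$ and $Z$ are comparable.** We claim that

$$
\{\tfrac16-o(1)\}Z\le J\le CZ.\tag{17}
$$

The lower bound follows from $j\ge|z|^2/6$. This inequality is immediate for $d\ge2$, and it holds for $d=1$ because then $\|T\|^2=4|z|^2$.

For the upper bound, write the contour near $x$ as $\{x+y-f(y)u:y\in u^\perp\}$. Let $\bar\nabla$ denote covariant differentiation on the contour. Then $\nabla^2f(0)=\mathrm{II}$ and $\nabla^3f(0)=\bar\nabla\mathrm{II}$. In the notation of Appendix D,

$$
V(x+y)-s=f(y)(\lambda+w^\top y)+O(|y|^4).
$$

Comparing cubic terms, and using $\mathrm{II}=SG$ and $\nabla S=-SG^{-1}w$, gives

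$$
\|T\|\le C\big(\rho|\bar\nabla\mathrm{II}|+|\nabla S|\big).
$$

Integrating Simons' (1968) identity over the contour, whose principal curvatures $\kappa_i$ are positive, gives

$$
\int|\bar\nabla\mathrm{II}|^2dA=\int\Big\{|\bar\nabla\operatorname{tr}\mathrm{II}|^2-\sum_{i<k}\kappa_i\kappa_k(\kappa_i-\kappa_k)^2\Big\}dA\le\int|\bar\nabla\operatorname{tr}\mathrm{II}|^2dA.
$$

Now differentiate $\log\det\mathrm{II}=d\log S$ along the contour. Since $\mathrm{II}^{-1}=\rho\{I+o(1)\}$ and $\bar\nabla\log S=G\,\nabla S$, we find

$$
\rho|\bar\nabla\operatorname{tr}\mathrm{II}|\le C|\nabla S|+o(1)\,\rho|\bar\nabla\mathrm{II}|.
$$

The last term can be absorbed into the left-hand side of the integral inequality. Because $dA=S^{-d}du=\rho^d\{1+o(1)\}du$, we obtain $\rho^2\int|\bar\nabla\mathrm{II}|^2du\le CZ$. This proves (17).

**Step 2: both are $O(\rho^4)$.** Let $\bar S$ be the spherical mean of $S$, and take $\chi=\rho(S-\bar S)$ in (16). This function tends to zero uniformly, so by (17) the right-hand side is $-\{\frac14+o(1)\}Z$. By Poincaré's inequality, the left-hand side is at most $C\rho\sqrt Z$ in absolute value. Hence $Z=O(\rho^2)$ and $J(0+)=0$.

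Taking $\chi=1$ gives $J=-\int(\ell_0+\ell_1h)\,du$. Differentiating in $s$,

$$
J'=-\int\ell_1S\,du=-\int\ell_1(S-\bar S)\,du.\tag{18}
$$

Thus $|J'|\le C\sqrt Z\le C'\sqrt J$. Together with $J(0+)=0$, this gives $\sqrt J=O(s)$. So $J$ and $Z$ are $O(\rho^4)$.

**Step 3: $\ell_0=0$.** Take $\chi=\ell_0$ in (16). The left-hand side tends to $\int\ell_0^2\,du$. The right-hand side is $O(\sqrt Z/\rho+J)=O(\rho)$, so $\ell_0=0$.

**Step 4: $\ell_1=0$.** Let $\chi$ solve $-\Delta\chi=\ell_1$, and put $E=\int|\nabla\chi|^2du=\int\ell_1\chi\,du$. By Steps 2 and 3, equation (16) reads

$$
\rho E=-\frac1{4\rho}\int\nabla S^\top\nabla\chi\,du+o(\rho).
$$

By (18), the integral on the right is $-J'$. Therefore $J'=4\rho^2E+o(\rho^2)$, and integration in $s=\rho^2/2$ gives $J=\rho^4E+o(\rho^4)$.

On the other hand, the Cauchy–Schwarz inequality and (17) give

$$
(J')^2\le ZE\le\{6+o(1)\}JE.
$$

Dividing by $\rho^4$ and letting $s\to0$ yields $16E^2\le6E^2$. Hence $E=0$, and so $\ell_1=0$.

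**Conclusion.** We have shown that $L\equiv0$. Taking $\chi=1$ in (16) now gives $J(s)=0$ for every $s>0$. Thus $z=0$, and therefore $\nabla S=0$, at every level. It follows that $h(s,u)=\int_0^sS\,ds'$ does not depend on $u$. Equation (5) reduces to $h\,\partial_sh=1$, so $h=\sqrt{2s}$. Hence $\mathcal D=\mathbb R^m$ and $V(x)=|x|^2/2$. ∎
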